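\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}

\title{Admissibility in Adaptive Experiments:\\ A Stein Phenomenon for a Single Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When the allocations in an adaptive experiment remain random in the limit, the classical optimality theory for a scalar parameter can fail. For batched designs that are invariant to the nuisance parameters, we show that the point-optimal efficient-score test is admissible if and only if the least favorable direction, which is now random, is confined to a plane. Under somewhat stronger conditions than the failure of this criterion, every nondegenerate invariant test, treatment rule, and estimator is strictly dominated. For Thompson sampling with arbitrary batch effects the threshold is four batches. From then on, a test that compares only concurrent observations loses to one with the same size under every drift and more power at every alternative. In stationary experiments with three or more strata, the maximum likelihood estimator of the average treatment effect is inadmissible. With $n$ strata, it is dominated by an estimator whose risk at some parameter values is smaller by a factor of order $n/\log n$.
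\end{abstract}

\section{Introduction}

In a conventional experiment, one construction settles inference about a scalar parameter. The score for that parameter is projected off the scores for the nuisance parameters, and the analysis is based on the residual. In the limit experiment the resulting one-sided test is uniformly most powerful and the resulting estimator is admissible, however many nuisance parameters there are (H\'ajek, 1972; van der Vaart, 1998). Shrinkage has nothing to offer until three or more parameters are estimated together.

Hirano and Porter (2023) showed that a batched adaptive experiment is approximated by a Gaussian bandit whose allocations can remain random. They identified optimal testing and efficient estimation under such random limits as unresolved problems. Their numerical work, for a stationary experiment with two arms, favors the pooled difference in means. It is natural to expect that the efficient score remains the right basis for inference, and that only its critical values need to be recomputed. We show that its admissibility survives in that example but not in general, and we locate the boundary.

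The deciding quantity is the vector of projection coefficients, or least favorable direction. Adaptivity makes this vector random. We prove that the point-optimal test based on the efficient score is admissible if and only if the vector varies in at most two dimensions. When it varies in three or more dimensions even after conditioning on the realized information, no choice of weights repairs the problem: essentially every procedure that eliminates the nuisance parameters by invariance is dominated.

Two common practices are affected. The first is to protect an adaptive trial against time trends by comparing treated units only with concurrent controls. Under Thompson sampling this is inadmissible from four batches on, although the trend is unrestricted. The second is to estimate an average treatment effect by averaging within-stratum differences in means. This is inadmissible with three adaptively sampled strata. In both problems we give designs for which the risk can be reduced by an arbitrarily large factor at some parameter values while being reduced at all of them.

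Our work builds on the study of Stein's (1956) phenomenon with nuisance location parameters. Portnoy and Stein (1971) constructed a best invariant test that is inadmissible in three dimensions, and Brown and Fox (1974) gave conditions for admissibility in two. Portnoy (1975) and Berger (1976) studied the estimation of one coordinate of a location vector. Brown (1990) showed that a regression intercept can be estimated better than by least squares when the regressors are random. The basic mechanism below is theirs, and the positive results use the method of Blyth (1951) and Brown (1971). In the examples of Portnoy and Stein and of Brown, however, the randomness is supplied by an ancillary statistic. Adaptive allocations are functions of the outcomes and are informative about the treatment effect. Our contribution is to handle this feedback for general designs, for all invariant procedures at once, and over an unbounded range of effects.

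Within the literature on adaptive experiments, Hahn, Hirano, and Karlan (2011) and Armstrong (2022) obtain efficiency results in which the optimal allocation has a deterministic limit. Zhang, Janson, and Murphy (2020) and Hadad et al.\ (2021) restore asymptotic normality by reweighting. Adusumilli (2023) derives sufficient statistics and power envelopes, and Chen and Andrews (2023) characterize optimal inference conditional on the design. Imbens, Qin, and Wager (2025) study the admissibility of designs under a large-deviation criterion. Rosenman and Hunter (2026) and Adusumilli, Gu, and Tao (2026) apply shrinkage to vectors of effects, and the latter caution that Stein's result does not carry over to adaptive sampling. We know of no earlier result showing that adaptive allocation makes the standard procedures for a single effect inadmissible.

Section \ref{sec:motivation} describes the two applications. Section \ref{sec:model} sets up the limiting bandit, Section \ref{sec:main} gives the general results, and Section \ref{sec:apps} applies them. Proofs are collected in the Appendix.

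\section{Motivation}\label{sec:motivation}

{\bf Example 1: Adaptive Trials with Time Trends}

In batch $b$, control outcomes have mean $m_b$ and treated outcomes have mean $m_b+\tau$. If the treated share changes over time, a trend in $m_b$ is confounded with $\tau$. The usual remedy is to work with the within-batch differences in means (Korn and Freidlin, 2011; Zhang, Janson, and Murphy, 2020). The batch averages are then discarded, since each has its own unknown mean. With fixed allocations this loses nothing. Rerandomization tests can use the batch averages and keep their size under drift (Simon and Simon, 2011), but their power depends on the drift. We ask whether the batch averages can be used with no loss under any drift.

\medskip\noindent
{\bf Example 2: Stratified Adaptive Experiments}

A separate two-armed experiment is run in each of several strata, and the target is a weighted average of the stratum effects. The maximum likelihood estimator averages the pooled differences in means. Adaptive sampling biases sample means (Nie et al., 2018), and the bias need not average out across strata. Correcting it ordinarily adds variance where there was no bias to correct. We ask whether this trade-off is unavoidable.

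\section{Limiting Bandits with Nuisance Parameters}\label{sec:model}

We work in the limiting bandit of Hirano and Porter (2023), with local parameter $h=(\tau,m)\in\R\times\R^d$. The scalar $\tau$ is of interest and $m$ is a nuisance parameter. At stage $b=1,\dots,B$, the design chooses bounded sample sizes $\lambda_{b,k}\ge0$ for finitely many arms $k$, using past data and an independent uniform variable. We then observe conditionally independent vectors
\[
Z_{b,k}\sim N\big(\lambda_{b,k}J_k^{(b)}h,\ \lambda_{b,k}J_k^{(b)}\big),
\]
where the $J_k^{(b)}$ are known information matrices. For Gaussian outcomes with known variances this is the experiment itself, with sample sizes treated as continuous. For other smooth models it is the local limit. Procedures may use additional randomization, and estimators are compared by mean squared error.

Let $J_b=\sum_k\lambda_{b,k}J_k^{(b)}$, $J=\sum_bJ_b$, and $Z=\sum_{b,k}Z_{b,k}$. The likelihood ratio against $h=0$ is $\exp(h'Z-h'Jh/2)$, so all the laws $P_h$ have the same null sets. Partitioning $Z$ and $J$ according to $(\tau,m)$, define
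\[
L=J_{mm}^{-1}J_{m\tau},\qquad I=J_{\tau\tau}-J_{\tau m}L,\qquad S=Z_\tau-L'Z_m,\qquad M=J_{mm}^{-1}Z_m .
\]
Thus $(1,-L')'$ is the least favorable direction, $I$ is the efficient information, and $S$ is the efficient score. The maximum likelihood estimator of $\tau$ is $S/I$.

A \emph{shift} by $a\in\R^d$ adds $\lambda_{b,k}J_k^{(b)}(0,a')'$ to each $Z_{b,k}$. A statistic is \emph{invariant} if no shift changes it.

\begin{assumption}\label{asm:base}
(a) Each $\lambda_{b,k}$ is an invariant function of the past. (b) The eigenvalues of $J$ lie in a fixed interval $[j_0,j_1]\subset(0,\infty)$. (c) $E_0[1/s_B]<\infty$, where $s_B^2=(1,-L')J_B(1,-L')'$.
\end{assumption}

Part (b) makes $L$ bounded and puts $I$ in $[j_0,j_1]$. Part (c) says that the last batch carries some information about $\tau$. Let $\D$ denote the data shifted by $-M$. This is a maximal invariant, and the data can be recovered from $(\D,M)$. The following reduction goes back to Robbins and Siegmund (1974) in the case of two stationary arms.

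\begin{proposition}\label{prop:canon}
Suppose Assumption \ref{asm:base} holds.
\begin{enumerate}
\item[(a)] The statistics $J$, $L$, $I$, and $S$ are invariant. The law $P_\tau$ of $\D$ does not depend on $m$, and $dP_\tau/dP_0=\exp(\tau S-\tau^2I/2)$.
\item[(b)] Given $\D$, we have $M\sim N(m+L\tau,\ J_{mm}^{-1})$.
\item[(c)] Under $P_0$, the conditional density $p(s\mid I,L)$ of $S$ is a mixture of nondegenerate normal densities.
\end{enumerate}
\end{proposition}

By the Neyman--Pearson lemma, the most powerful invariant test of $\tau=0$ against $\tau=\tau^*>0$, at any level in $(0,1)$, is
\[
\varphi^*=\one\{\tau^*S-\tau^{*2}I/2>c^*\}.
\]
We call it the \emph{point-optimal test}. Its power, as $\tau^*$ varies, is the power envelope for invariant tests.

\section{Admissibility under Random Limits}\label{sec:main}

\subsection{Intuition}

Invariant procedures ignore $M$. If $L$ is constant this is harmless, because $m+L\tau$ is just another unknown mean. Suppose instead that $L$ is random. It is not ancillary, but by Proposition \ref{prop:canon}(a) it becomes ancillary after conditioning on $(I,S)$. Let $w$ be $L$, centered and standardized under this conditional law. If $\delta$ is an estimator based on $(I,S)$, then the standardized version of $M-L\delta$ has the form
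\[
\mu+tw,\qquad t=\tau-\delta,
\]
where $\mu$ depends on $m$ and is conditionally independent of $w$.

So $w$ can serve as an instrument for the estimation error $t$. For a slowly varying vector field $f$, the statistic $\psi=w'f(\mu+tw)$ has mean close to $t\operatorname{div}f(\mu)$ and second moment close to $|f(\mu)|^2$. Adding a small multiple of $\psi$ to $\delta$ helps at every $m$ if $\operatorname{div}f\ge c|f|^2$ everywhere. This is Stein's inequality, which has nontrivial solutions only in three or more dimensions. The approximation breaks down when $|\tau|$ is large, and much of the proof is devoted to that region.

\subsection{General Results}

Let $r$ be the rank of $\Var_0(L)$, which is the dimension of the smallest affine space containing $L$ almost surely. We say that the design \emph{settles} if there are constant vectors $L_+$ and $L_-$ such that
\[
\int_{\R}E_\tau|L-L_{\operatorname{sign}\tau}|^2\,d\tau<\infty .
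\]
This holds when the allocations quickly become deterministic as the effect grows.

\begin{theorem}\label{thm:criterion}
Suppose Assumption \ref{asm:base} holds. The point-optimal test is admissible for testing $\tau=0$ against $\tau=\tau^*$ if and only if $r\le2$. More precisely:
\begin{enumerate}
\item[(a)] If $r\le2$, any test with $E_{0,m}\varphi\le E_0\varphi^*$ and $E_{\tau^*,m}\varphi\ge E_{\tau^*}\varphi^*$ for all $m$ equals $\varphi^*$ almost surely.
\item[(b)] If $r\ge3$, there is a test with $E_{0,m}\varphi=E_0\varphi^*$ and $E_{\tau^*,m}\varphi>E_{\tau^*}\varphi^*$ for all $m$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(c)] The estimator $S/I$ is admissible if $r\le1$, or if $r=2$ and the design settles.
\end{enumerate}
\end{theorem}

Part (b) concerns one test at one alternative. To cover all invariant procedures and all alternatives, we ask that three dimensions of randomness remain after conditioning on $I$.

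\begin{assumption}\label{asm:rank}
(a) There is a set $G_0$ with $P_0(I\in G_0)>0$ such that $\Var_0(L\mid I=i)$ has rank at least three for $i\in G_0$. (b) The set $G_0$ can be chosen so that the law of $I$ is absolutely continuous on it.
\end{assumption}

Call an invariant test or estimator \emph{nondegenerate} if its conditional variance given $I$ is almost surely positive under $P_0$. Some such condition is needed, since a constant estimator is always admissible.

\begin{theorem}\label{thm:all}
Suppose Assumptions \ref{asm:base} and \ref{asm:rank}(a) hold.
\begin{enumerate}
\item[(a)] Let $\varphi$ be a nondegenerate invariant test and let $\bar\tau<\infty$. There is a test $\tilde\varphi$ such that, for every $m\in\R^d$,
\[
E_{0,m}\tilde\varphi=E_0\varphi,\qquad
\tau\,\big(E_{\tau,m}\tilde\varphi-E_\tau\varphi\big)>0\quad\text{for }0<|\tau|<\bar\tau .
\]
If Assumption \ref{asm:rank}(b) also holds, we may take $\bar\tau=\infty$.
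\item[(b)] Let $\delta$ be a nondegenerate invariant estimator with finite risk. There is an estimator with strictly smaller risk at every $(\tau,m)\in\R\times\R^d$.
\end{enumerate}
\end{theorem}

\medskip\noindent
{\bf Remarks on the Theorems:}

With $\bar\tau=\infty$, the test $\tilde\varphi$ rejects more often at every positive effect and less often at every negative effect. It therefore also improves on $\varphi$ for the composite null $\tau\le0$. If $\varphi$ is read as the probability of assigning treatment, then $\tilde\varphi$ has strictly smaller welfare regret whenever $\tau\ne0$. This applies in particular to the empirical success rule $\one\{S>0\}$.

The improvements shrink three coordinates of $M$ toward a point, which can be chosen freely. The gains we construct vanish as $m$ moves away from that point, so there is no conflict with the minimax optimality of invariant procedures. The improved procedures use knowledge of the design.

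The improvements can be attained as limits. Suppose that a sequence of experiments has log likelihood ratios $h'Z_n-h'J_nh/2+o_P(1)$, and that $(J_n,Z_n)$ converges in law to $(J,Z)$ under $h=0$. Our procedures are measurable functions of $(J,Z)$ and a uniform variable, and hence are limits in probability of continuous functions. Applying these functions to $(J_n,Z_n)$, along a slowly growing index, reproduces the joint limit under $h=0$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) extends the convergence to every $h$.

\section{Applications}\label{sec:apps}

Throughout this section there are two arms, with outcome variances $\sigma_0^2$ and $\sigma_1^2$. Each batch has size one, and $\lambda_b$ is its treated share. Unless stated otherwise, $\lambda_1=1/2$.

\subsection{Batched Experiments with Time Effects}

In Example 1 we have $d=B$. Let $D_b$ be the difference in means in batch $b$. The invariant statistics are the functions of $D_1,\dots,D_B$ and the randomization, so they are exactly the procedures that use only concurrent comparisons. Here
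\[
L_b=\frac{\lambda_b\sigma_0^2}{\lambda_b\sigma_0^2+(1-\lambda_b)\sigma_1^2},\qquad
I_b=\Big(\frac{\sigma_0^2}{1-\lambda_b}+\frac{\sigma_1^2}{\lambda_b}\Big)^{-1},
\]
with $I=\sum_bI_b$, $S=\sum_bI_bD_b$, and $s_B^2=I_B$. The estimator $S/I$ is weighted least squares with batch fixed effects. Writing $S_b=\sum_{j\le b}I_jD_j$, flat-prior Thompson sampling for this model sets
\[
\lambda_{b+1}=\Phi\big(S_b/\sqrt{I_1+\dots+I_b}\,\big).
\]

\begin{proposition}\label{prop:time}
Under this design, the point-optimal tests and the fixed-effects estimator are admissible if $B\le3$. If $B\ge4$, Assumptions \ref{asm:base} and \ref{asm:rank} hold, so every nondegenerate test, treatment rule, or estimator based on concurrent comparisons is dominated as in Theorem \ref{thm:all}, with $\bar\tau=\infty$. The last conclusion holds for any design that satisfies Assumption \ref{asm:base}, has $B\ge4$, and gives $(\lambda_2,\dots,\lambda_B)$ a law with a nonzero absolutely continuous part.
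\end{proposition}

This covers clipped and scaled Thompson sampling, and it applies to the batchwise test of Zhang, Janson, and Murphy (2020). Because $L_1$ is fixed, the construction can use $M_b-M_1$ for $b=2,3,4$. It then shrinks toward the absence of drift and does not depend on the overall level of the outcomes.

The gains in the proof of Theorem \ref{thm:all} are small. The next result shows that they need not be. Consider the $\varepsilon$-greedy design, which sets $\lambda_b=1-\varepsilon$ if $S_{b-1}>0$ and $\lambda_b=\varepsilon$ otherwise, with a fair coin deciding the first batch. Let the arms have equal variances, and choose units so that $I=1$. The fixed-effects estimator then has risk one at every parameter value.

\begin{proposition}\label{prop:greedy}
For every $\rho>0$ there are $B$, $\varepsilon$, and an estimator whose risk is less than one at every $(\tau,m)$, and less than $\rho$ whenever $m_1=\dots=m_B$ and $|\tau|\le1/\rho$.
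\end{proposition}

The estimator tests for drift and, if it finds none, estimates $\tau$ from the batch averages. A pretest of this kind normally raises the risk somewhere. Here the Stein gain pays for that increase at every parameter value.

\subsection{Average Treatment Effects in Stratified Experiments}

Now suppose there are no time effects. A single two-armed experiment has $d=1$, the nuisance parameter being the control mean. Assumption \ref{asm:base} holds for every design that is unaffected by adding a constant to all outcomes, since $L$ is bounded away from zero and one and $s_B$ is therefore bounded below. If $N_0$ and $N_1=B-N_0$ are the total arm sizes, then $x=S/I$ is the pooled difference in means, and
\begin{equation}\label{eq:v}
v:=\frac1I=\frac{\sigma_0^2}{N_0}+\frac{\sigma_1^2}{N_1},\qquad Lv=\frac{\sigma_0^2}{N_0}.
\end{equation}
Since $r\le1$, Theorem \ref{thm:criterion} shows that $x$ is admissible under every such design. This includes the Thompson rule of Hirano and Porter (2023), which sets each treated share to $\Phi(x/\sqrt v)$ computed from the preceding batches.

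In Example 2 there are $n$ independent experiments of this kind, with unrestricted parameters $(\tau_s,m_s)$. The target is $\sum_s\omega_s\tau_s$ for known weights, and the maximum likelihood estimator is $\hat\tau=\sum_s\omega_sx_s$. It is admissible for every $n$ if the allocations are deterministic. The effects are now heterogeneous and the design depends on all of them, so Theorem \ref{thm:all} does not apply.

\begin{theorem}\label{thm:strata}
\begin{enumerate}
\item[(a)] Suppose that in at least three strata $\omega_s\neq0$ and the law of $N_0$ is not purely atomic. Then some estimator has strictly smaller risk than $\hat\tau$ at every parameter value.
\item[(b)] Suppose that all strata use the same such design and $\omega_s=1/n$. For all large $n$ there is an estimator with strictly smaller risk than $\hat\tau$ at every point of $\R^{2n}$. Its risk is $O(n^{-1}\log n)$, uniformly over $\max_s(|\tau_s|+|m_s|)\le H$, for each fixed $H$.
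\item[(c)] Thompson sampling satisfies these conditions for every $B\ge2$. Under Thompson sampling with equal weights, there is a $\tau^\dagger$ such that the risk of $\hat\tau$ at $\tau_1=\dots=\tau_n=\tau^\dagger$ is bounded away from zero as $n\to\infty$.
\end{enumerate}
\end{theorem}

Thus the accumulated bias of adaptive sampling can be removed without raising the mean squared error anywhere.

\section{Conclusion}

Random limiting allocations change the optimality theory for a scalar parameter as well as its distribution theory. Efficient-score tests remain admissible while the least favorable direction stays in a plane, and standard designs leave that case with four batches. In stratified experiments, three strata suffice to make maximum likelihood inadmissible.

Several cases remain open. Theorem \ref{thm:criterion} is an exact criterion for point-optimal tests, but Theorem \ref{thm:all} does not cover designs with $r\ge3$ that violate Assumption \ref{asm:rank}(a). We have not settled the case of two strata. Our results on time effects require an invariant design, which excludes Thompson sampling that pools across batches when drift is present. Finally, we do not claim that our dominating procedures are themselves admissible, and we have not computed the largest gain available under Thompson sampling with a few batches.

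\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Adusumilli, K. (2023). Optimal tests following sequential experiments. arXiv:2305.00403.

Adusumilli, K., J. Gu, and J. Tao (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. Working paper.

Berger, J. O. (1976). Inadmissibility results for generalized Bayes estimators of coordinates of a location vector. \emph{Annals of Statistics} 4, 302--333.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Annals of Mathematical Statistics} 22, 22--42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics} 42, 855--903.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Annals of Statistics} 18, 471--493.

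Brown, L. D., and M. Fox (1974). Admissibility of procedures in two-dimensional location parameter problems. \emph{Annals of Statistics} 2, 248--266.

Chen, J., and I. Andrews (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.

Hadad, V., D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proceedings of the National Academy of Sciences} 118.

Hahn, J., K. Hirano, and D. Karlan (2011). Adaptive experimental design using the propensity score. \emph{Journal of Business and Economic Statistics} 29, 96--108.

H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proceedings of the Sixth Berkeley Symposium} 1, 175--194.

Hirano, K., and J. R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

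Imbens, G., C. Qin, and S. Wager (2025). Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329.

Korn, E. L., and B. Freidlin (2011). Outcome-adaptive randomization: Is it useful? \emph{Journal of Clinical Oncology} 29, 771--776.

Nie, X., X. Tian, J. Taylor, and J. Zou (2018). Why adaptively collected data have negative bias and how to correct for it. \emph{AISTATS}.

Portnoy, S. (1975). Admissibility of the best invariant estimator of one co-ordinate of a location vector. \emph{Annals of Statistics} 3, 448--450.

Portnoy, S., and C. Stein (1971). Inadmissibility of the best invariant test in three or more dimensions. \emph{Annals of Mathematical Statistics} 42, 799--801.

Robbins, H., and D. Siegmund (1974). Sequential tests involving two populations. \emph{Journal of the American Statistical Association} 69, 132--139.

Rosenman, E. T. R., and K. B. Hunter (2026). Adaptive experimental design using shrinkage estimators. arXiv:2602.07404.

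Simon, R., and N. R. Simon (2011). Using randomization tests to preserve type I error with response adaptive and covariate adaptive randomization. \emph{Statistics and Probability Letters} 81, 767--772.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proceedings of the Third Berkeley Symposium} 1, 197--206.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zhang, K. W., L. Janson, and S. A. Murphy (2020). Inference for batched bandits. \emph{NeurIPS}. arXiv:2002.03217.
\endgroup

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the parameters $(\tau,m)$ or on the tuning constant $A$ below.

\bigskip\noindent
{\bf Proof of Proposition \ref{prop:canon}:}

By induction on the stages, a shift by $a$ carries $P_{\tau,m}$ to $P_{\tau,m+a}$. It leaves $J$ and $S$ unchanged and adds $a$ to $M$. Hence $\D$ is invariant and its law is free of $m$. For every bounded function $F$ of $\D$,
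\[
E_0F=E_{0,a}F=E_0\big[F\exp(a'Z_m-a'J_{mm}a/2)\big].
\]
This identifies the conditional moment generating function of $Z_m$, so $M\mid\D\sim N(0,J_{mm}^{-1})$ under $P_0$. With $y=m+L\tau$,
\[
h'Z-\tfrac12h'Jh=\big(\tau S-\tfrac12\tau^2I\big)+\big(y'J_{mm}M-\tfrac12y'J_{mm}y\big),
\]
which gives (a) and (b). The data before stage $B$ determine $J$, and given those data $S=(1,-L')Z$ is normal with variance $s_B^2>0$. This gives (c). \hfill$\Box$

\medskip
Part (c) has two consequences that we use repeatedly. First, $p(\cdot\mid I,L)$ exceeds a positive multiple of any centered normal density with small enough variance, where the multiple and the bound on the variance depend on $(I,L)$. Second, the conditional laws of $L$ given $(I,S)$ and given $I$ have the same null sets.

\begin{lemma}\label{lem:key}
Let $w\in\R^3$ be random with $Ew=0$, $Eww'=\Id$, and $|w|\le R$. For $\mu\in\R^3$, $t\in\R$, and $A\ge1$, put
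\[
\psi=\frac{w'(\mu+tw)}{A^2+|\mu+tw|^2},\qquad k=\frac1{A^2+|\mu|^2},\qquad z=\frac{\sqrt3R|t|}{A}.
\]
Then $|\psi|\le R/(2A)$, and
\[
|E\psi-3kt|\le2k|t|e^{4z},\qquad E\psi^2\le ke^{6z},\qquad E[1-e^{-t\psi}]\ge kt^2\big(3-\tfrac52e^{7z}\big).
\]
In particular, with $\theta=1/(100\sqrt3R)$, the condition $|t|\le\theta A$ implies $tE\psi\ge kt^2/2$ and $E[1-e^{-t\psi}]\ge kt^2/4$.
\end{lemma}

\noindent{\bf Proof:} The first bound follows from $A^2+|x|^2\ge2A|x|$. Let $a=w'\mu$, $b=t|w|^2$, and $N=A^2+|\mu+tw|^2=k^{-1}+t(2a+b)$. Then
\[
\psi=\frac{a+b}N=k(a+b)-kt\,\frac{(a+b)(2a+b)}N,\qquad E(a+b)=3t .
\]
Since $k^{-1/2}\le\sqrt N+|t|R$ and $\sqrt N\ge A$, we have $1/N\le k(1+z)^2$. In $L^2$, we have $\|a\|=|\mu|\le k^{-1/2}$ and $\|b\|\le\sqrt3R|t|\le zk^{-1/2}$. The Cauchy--Schwarz inequality gives
\[
|E\psi-3kt|\le k|t|(1+z)^3(2+z),\qquad E\psi^2\le k(1+z)^6 .
\]
The remaining bounds follow from $1-e^{-x}\ge x-x^2e^{|x|}/2$ and $|t\psi|\le z$. \hfill$\Box$

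\medskip
We apply the lemma as follows. Choose three coordinates of $m$, and mark the corresponding subvectors with a superscript $\circ$. Adding normal noise to $M^\circ$ to bring its conditional variance up to $\Id/j_0$, we obtain
\[
X=m^\circ+L^\circ\tau+\xi,\qquad \xi\sim N(0,\Id/j_0)\text{ independent of }\D .
\]
Let $\bar L$ and $\Sigma$ be the mean and variance of $L^\circ$ under a law to be specified, with $\Sigma\ge\Id/K$. Put
\[
w=\Sigma^{-1/2}(L^\circ-\bar L),\qquad \mu=\Sigma^{-1/2}(m^\circ+\bar Lt+\xi).
\]
For tests we take $t=\tau$, so that $\mu+tw=\Sigma^{-1/2}X$. For an estimator $\delta$ we take $t=\tau-\delta$, so that $\mu+tw=\Sigma^{-1/2}(X-L^\circ\delta)$. In both cases $\psi$ is a statistic, and $|w|\le R$ for a constant $R$ determined by $K$. Write $k_0=1/(1+|m^\circ|^2)$. Jensen's inequality and the bound $1+|x|^2\le2(1+|x+y|^2)(1+|y|^2)$ give
\begin{equation}\label{eq:k}
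\frac{c\,k_0}{A^2+t^2}\le E_\xi k\le C(1+t^2)k_0 .
\end{equation}

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:criterion}:}

For (a) and (c), let $L$ lie in the affine space $L_0+\V$, where $\dim\V=r\le2$. Integrals over $\V$ are with respect to Lebesgue measure, or unit mass if $r=0$. We use the cutoff functions
\[
f_\varrho(y)=\big(1-\log_+|y|/\log\varrho\big)_+ .
\]
They equal one on the unit ball and tend to one pointwise as $\varrho\to\infty$. In at most two dimensions, both $\int|\nabla f_\varrho|^2$ and $\int\epsilon_\varrho^2$ tend to zero, where $\epsilon_\varrho(y)=\sup_{|u|\le C}|f_\varrho(y+u)-f_\varrho(y)|$. Indeed $\epsilon_\varrho(y)\le C/((1+|y|)\log\varrho)$, and it vanishes for $|y|>\varrho+C$.

\emph{Part (a).} Let $\bar\varphi(\D,Y)$ be the conditional rejection probability of $\varphi$ when $M\sim N(Y,J_{mm}^{-1})$. Put
\[
\ell=\exp(\tau^*S-\tau^{*2}I/2-c^*),\qquad u=\tau^*(L-L_0)\in\V .
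\]
Integrate the assumed inequalities against $f^2(y)\,dy$, with $f=f_\varrho$, taking $m=y$ under the null and $m=y-\tau^*L_0$ under the alternative. This gives
\[
0\le E_0\int_\V(\bar\varphi-\varphi^*)\big\{\ell f^2(Y-u)-f^2(Y)\big\}\,dY .
\]
Let $\zeta=|\bar\varphi-\varphi^*|\le1$, and note that $(\bar\varphi-\varphi^*)(\ell-1)=-\zeta|\ell-1|$. Rearranging and substituting $y=Y-u$ on the right,
\begin{align*}
\tfrac12E_0\int\zeta|\ell-1|f^2(Y-u)\,dY
&\le E_0\int\Big(|f^2(y+u)-f^2(y)|-\tfrac12|\ell-1|f^2(y)\Big)_+dy\\
&\le\int\Big\{\epsilon_\varrho^2+2\epsilon_\varrho f\,P_0\big(|\ell-1|\le4\epsilon_\varrho/f\big)\Big\}\,dy .
\end{align*}
By Assumption \ref{asm:base}(c), $\log\ell$ has a bounded density, so $P_0(|\ell-1|\le x)\le Cx$. The right side is therefore at most $C\int\epsilon_\varrho^2\to0$. Fatou's lemma gives $\zeta=0$ almost everywhere. Since $\varphi^*\in\{0,1\}$ and $M$ has a positive conditional density, $\varphi=\varphi^*$ almost surely.

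\emph{Part (b).} We first describe a perturbation of any test $\varphi_\kappa=\one\{S>\kappa(I)\}$. Choose a measurable $q(I,L)>0$ such that $q\le p(s\mid I,L)$ whenever $|s-\kappa(I)|\le1$. Let $\mathcal E$ be a randomized event that occurs, given the data, with probability
\[
\one\{|S-\kappa(I)|\le1\}\,\frac{q(I,L)}{p(S\mid I,L)} .
\]
Let $Q(di,dl)=q(i,l)P_0(I\in di,L\in dl)$. On $\mathcal E$, the law of $(I,L,S)$ under $\tau$ is $e^{\tau s-\tau^2i/2}Q(di,dl)\,ds$, restricted to $|s-\kappa(i)|\le1$.

Given a function $\psi$ of $(I,L,X)$ with $|\psi|\le1$, let $\tilde\varphi$ use the threshold $\kappa(I)-\psi$ on $\mathcal E$ and the threshold $\kappa(I)$ elsewhere. Integrating over $s$ gives
\begin{equation}\label{eq:power}
E_{\tau,m}\tilde\varphi-E_\tau\varphi_\kappa=\int e^{\tau\kappa(i)-\tau^2i/2}\,E_\xi\Big[\frac{1-e^{-\tau\psi}}\tau\Big]\,Q(di,dl),
\end{equation}
where the bracket is read as $\psi$ at $\tau=0$.

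For $\varphi^*$ we have $\kappa(i)=c^*/\tau^*+\tau^*i/2$. The exponential weight in \eqref{eq:power} is then constant in $i$, both at $\tau=0$ and at $\tau=\tau^*$. The measure $Q$ has the same null sets as the law of $(I,L)$. So if $r\ge3$, some three coordinates of $L$ have a nonsingular variance under normalized $Q$. Define $\psi$ using this law, with $A\ge\max(R,\tau^*/\theta)$. By Lemma \ref{lem:key}, \eqref{eq:power} is zero at $\tau=0$ and positive at $\tau=\tau^*$, for every $m$.

\emph{Part (c).} The estimator $\delta=S/I$ has bounded risk, since $S-\tau I=(1,-L')(Z-Jh)$. Suppose that $\delta'$ dominates it. The risk of $(\delta+\delta')/2$ is then below that of $\delta$ by at least $E(\delta'-\delta)^2/4$, which is positive at every parameter value. It therefore suffices to find prior densities, all equal to one on a fixed neighborhood, for which the Bayes risk of $\delta$ exceeds the minimum by an arbitrarily small amount.

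If $r\le1$, put $L_\pm=L_0$. If $r=2$, take $L_\pm$ from the definition of settling; they lie in $L_0+\V$. Restrict attention to $m=y-\tau L_{\operatorname{sign}\tau}$ with $y\in\V$, and use the prior density $f^2(\tau,y)$, with $f$ Lipschitz and compactly supported. Revealing $Y=m+L\tau\in\V$ can only increase the excess Bayes risk of $\delta$. Given $(\D,Y)$, the posterior density of $\tau$ is proportional to $e^{\tau S-\tau^2I/2}F(\tau)^2$, where
\[
F(\tau)=f\big(\tau,\ Y-\tau(L-L_{\operatorname{sign}\tau})\big).
\]
Integration by parts shows that the posterior mean exceeds $\delta$ by the posterior expectation of $2F'/(IF)$. By the Cauchy--Schwarz inequality, the excess Bayes risk is at most
\[
\frac8{j_0^2}\iint\Big\{(\partial_\tau f)^2+E_\tau|L-L_{\operatorname{sign}\tau}|^2\,|\nabla_yf|^2\Big\}\,dy\,d\tau .
\]
If $r\le1$, take $f=f_\varrho$ on $\R\times\V$ and let $\varrho\to\infty$. If $r=2$, take $f=f_{\varrho'}(\tau)f_\varrho(y)$, and let first $\varrho'\to\infty$ and then $\varrho\to\infty$. In both cases the bound tends to zero. \hfill$\Box$

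\bigskip\noindent
{\bf Proof of Theorem \ref{thm:all}:}

A variance matrix of rank at least three has a nonsingular $3\times3$ principal submatrix. After shrinking $G_0$, we can therefore fix three coordinates such that $\Var_0(L^\circ\mid I=i)$ is nonsingular on $G_0$.

\emph{Part (a).} Nondegeneracy gives $0<E_0[\varphi\mid I]<1$. Choose a finite $\kappa(I)$ with $P_0(S>\kappa(I)\mid I)=E_0[\varphi\mid I]$. Then $E_0\varphi_\kappa=E_0\varphi$, and
\[
\tau E_\tau(\varphi_\kappa-\varphi)=E_0\Big[(\varphi_\kappa-\varphi)\,\tau\big(e^{\tau S}-e^{\tau\kappa(I)}\big)e^{-\tau^2I/2}\Big]\ge0 .
\]
It suffices to improve on $\varphi_\kappa$.

Use the perturbation \eqref{eq:power}, and write $Q(di,dl)=\nu(di)Q_i(dl)$ with each $Q_i$ a probability measure. Let $\bar L_i$ and $\Sigma_i$ be the mean and variance of $L^\circ$ under $Q_i$. Choose $K$ and $G\subset G_0$ with $\nu(G)>0$ such that $|\kappa(i)|\le K$ and $\Sigma_i\ge\Id/K$ on $G$. For $I=i\in G$, define $\psi$ using $Q_i$ and a constant $A_i\ge R$. Put $\psi=0$ for other values of $I$.

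By Lemma \ref{lem:key}, the rejection probability at $\tau=0$ is unchanged for every $m$. For $\tau\neq0$,
\begin{equation}\label{eq:levels}
\frac{E_{\tau,m}\tilde\varphi-E_\tau\varphi_\kappa}\tau\ \ge\ \int_Ge^{\tau\kappa(i)-\tau^2i/2}\,(E_\xi k_i)\big(3-\tfrac52e^{7z_i}\big)\,\nu(di),
\end{equation}
where $k_i$ and $z_i=\sqrt3R|\tau|/A_i$ are as in the lemma. The last factor is at least $1/4$ when $|\tau|\le\theta A_i$. Taking $A_i=\max(R,\bar\tau/\theta)$ proves the claim for finite $\bar\tau$.

Now suppose that Assumption \ref{asm:rank}(b) holds. Let $i_0$ be a Lebesgue point at which the density of $\nu$ restricted to $G$ is positive. Then
\[
\nu\big(G\cap(i_0+x,\,i_0+2x]\big)\ge cx\qquad\text{for all small }x>0 .
\]
Replace $G$ by $G\cap(i_0,i_0+1]$, and set $A_i=A/(i-i_0)$ with $A$ large. The idea is that large effects are governed by the smallest values of $I$, where $A_i$ is largest.

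If $|\tau|\le\theta A$, the integrand in \eqref{eq:levels} is positive. Suppose $|\tau|>\theta A$. The integrand is still positive where $i-i_0\le\theta A/|\tau|$. This includes the levels with $\tau^{-2}<i-i_0\le2\tau^{-2}$, where $A_i\le A\tau^2\le C|\tau|^3$. By \eqref{eq:k}, these levels contribute at least
\[
c\,\tau^{-8}\exp\big(-K|\tau|-\tau^2i_0/2\big)\,k_0 .
\]
At the levels with $i-i_0>\theta A/|\tau|$, we have $e^{-\tau^2i/2}\le e^{-\tau^2i_0/2-\theta A|\tau|/2}$, and $7z_i\le|\tau|$ for large $A$. These levels contribute at least
\[
-C\tau^2\exp\big((K+1-\theta A/2)|\tau|-\tau^2i_0/2\big)\,k_0 .
\]
For $A$ large enough, the sum of the two bounds is positive for all $|\tau|>\theta A$ and all $m$.

\emph{Part (b).} The statistic $T=(I,S)$ is sufficient for $\D$. If $\delta$ is not almost surely a function of $T$, then $E[\delta\mid T]$ is strictly better everywhere. So suppose $\delta=\delta(T)$. Let $\bar L_T$ and $\Sigma_T$ be the conditional mean and variance of $L^\circ$ given $T$. They do not depend on $\tau$, and $\Sigma_T$ is nonsingular almost surely on $\{I\in G_0\}$.

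For constants $K<K'$, define the disjoint events
\[
\K=\{|S|\le K,\ |\delta|\le K,\ \Sigma_T\ge\Id/K\},\qquad
\K_\pm=\{K+3\le\pm S\le K',\ |\delta|\le K'\}.
\]
By nondegeneracy and Proposition \ref{prop:canon}(c), for every large $K$ we can choose $K'$ and a set $G\subset G_0$ of positive probability on which
\[
\inf_yE_0\big[(\delta-y)^2\one_\K\mid I\big]\ge1/K,\qquad P_0(\K_\pm\mid I)\ge1/K' .
\]
Define $\psi$ using the conditional law given $T$, with $t=\tau-\delta$ and a large constant $A$. Put
\[
g_1=\one_G(I)\,\one_\K\,\psi,\qquad g_2=\one_G(I)\,\frac{\one_{\K_+}-\one_{\K_-}}{1+|X|^2},\qquad
\tilde\delta=\delta+a(g_1+\gamma g_2),
\]
with $a,\gamma\in(0,1]$. The reduction in risk is
\begin{equation}\label{eq:gain}
2aE[tg_1+\gamma tg_2]-a^2E[g_1^2+\gamma^2g_2^2].
\end{equation}

Let $\Psi=k_0\,E_0[\one_G(I)e^{-\tau^2I/2}]$. On $\K$ we have $|t|\le|\tau|+K$ and $e^{-K|\tau|}\le e^{\tau S}\le e^{K|\tau|}$. For large $A$ we also have $6z\le|t|/2$. Lemma \ref{lem:key} and \eqref{eq:k} therefore give
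\begin{align}
E[tg_1]&\ge cA^{-2}e^{-K|\tau|}\Psi &&\text{for }|\tau|\le\theta A-K,\label{eq:e1}\\
|E[tg_1]|+Eg_1^2&\le Ce^{(K+1)|\tau|}\Psi &&\text{for all }\tau.\label{eq:e2}
\end{align}
Next, $E[(1+|X|^2)^{-1}\mid\D]$ lies between $ck_0/(1+\tau^2)$ and $C(1+\tau^2)k_0$. For $\tau\ge K'+2$, on $\K_+$ we have $tg_2-g_2^2\ge|g_2|$ and $e^{\tau S}\ge e^{(K+3)\tau}$. On $\K_-$ we have $e^{\tau S}\le e^{-(K+3)\tau}$. The case of negative $\tau$ is symmetric. Hence there is a $\tau_0$, not depending on $A$, such that
\begin{align}
E[tg_2]&\ge Eg_2^2+ce^{(K+2)|\tau|}\Psi &&\text{for }|\tau|\ge\tau_0,\label{eq:e3}\\
E[tg_2]&\ge-C\Psi &&\text{for }|\tau|\le\tau_0.\label{eq:e4}
\end{align}

Take $\gamma=c'A^{-2}$, with $c'$ so small that \eqref{eq:e1} exceeds twice $\gamma C\Psi$ on $|\tau|\le\tau_0$. Then take $A$ so large that $\theta A-K\ge\tau_0$ and $\gamma ce^{\theta A-K}\ge2C$, with the constants of \eqref{eq:e3} and \eqref{eq:e2}. For $|\tau|>\theta A-K$, those two bounds show that \eqref{eq:gain} is at least $a\gamma ce^{(K+2)|\tau|}\Psi$. For $|\tau|\le\theta A-K$, the first expectation in \eqref{eq:gain} is at least a positive multiple of $\Psi$, and the second is at most a multiple of $\Psi$. With $a$ small, we conclude that for some $c''>0$,
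\begin{equation}\label{eq:margin}
E(\delta-\tau)^2-E(\tilde\delta-\tau)^2\ge c''e^{K|\tau|}\Psi>0\qquad\text{for all }(\tau,m).
\end{equation}
For later use, note that $K$ can be taken as large as we wish and that $|\tilde\delta-\delta|\le1$. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Proposition \ref{prop:time}:}

Assumption \ref{asm:base}(a) is immediate, and (b) follows from $I\ge I_1>0$. The variables $\sqrt{I_j}(D_j-\tau)$ are independent standard normals. Let $\chi^2$ be the sum of their squares for $j<B$. By the Cauchy--Schwarz inequality,
\[
\big|\Phi^{-1}(\lambda_{b+1})-\tau\sqrt{I_1+\dots+I_b}\,\big|\le\chi .
\]
At $\tau=0$ this gives $1/s_B\le C\Phi(-\chi)^{-1/2}$, which is integrable. For $\tau>0$ and $b\ge2$ it gives $1-L_b\le C\Phi(\chi-\tau\sqrt{I_1})$, and a symmetric bound holds for $\tau<0$. So the design settles. Since $L_1$ is constant, $r\le B-1$, and Theorem \ref{thm:criterion} applies when $B\le3$.

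Let $B\ge4$. Under Thompson sampling, the map from $(D_1,\dots,D_{B-1})$ to $(\lambda_2,\dots,\lambda_B)$ is a triangular diffeomorphism, so the shares have a density. In general, restrict attention to the absolutely continuous part of their law. Each $L_b$ is a diffeomorphic function of $\lambda_b$, and $I_b=\iota(L_b)$, where
\[
\iota(l)=\frac{l(1-l)}{(1-l)\sigma_0^2+l\sigma_1^2},\qquad
\iota''(l)=\frac{-2\sigma_0^2\sigma_1^2}{\{(1-l)\sigma_0^2+l\sigma_1^2\}^3}<0 .
\]
By the coarea formula, $I$ has a density on this part. Moreover, given $I$ and $L_5,\dots,L_B$, the vector $(L_2,L_3,L_4)$ has a density with respect to area on a level surface of a strictly concave function. Such a surface meets any plane in a set of zero area, so the conditional variance is nonsingular. For almost every $i$ at which this part has positive density, the full conditional law given $I=i$ dominates a positive multiple of the restricted one. Removing a Lebesgue null set that carries the singular part of the law of $I$ gives Assumption \ref{asm:rank}. \hfill$\Box$

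\bigskip\noindent
{\bf Proof of Proposition \ref{prop:greedy}:}

Write $\lambda_b=\frac12+(\frac12-\varepsilon)e_b$ with $e_b=\pm1$. The $S_b$ form a random walk with $N(\tau/B,1/B)$ steps, and $e_b=\operatorname{sign}S_{b-1}$ for $b\ge2$. Dividing $M$ by $\frac12-\varepsilon$ gives
\[
\tilde M_b=\tilde m_b+e_b\tau+s\xi_b,\qquad \tilde m_b=\frac{m_b+\tau/2}{1/2-\varepsilon},\qquad s^2=\frac{B\varepsilon(1-\varepsilon)}{(1/2-\varepsilon)^2},
\]
where the $\xi_b$ are standard normals independent of each other and of $\D$. For fixed $B$, we have $s\to0$ as $\varepsilon\to0$.

Let $p_B$ be the largest $P_0$-probability of a single sign pattern $(e_b)$. A pattern either changes sign at some $b\ge\sqrt B$, or is constant from $\sqrt B$ on. A change at a given such $b$ has probability $O(B^{-1/4})$. The probability of the second event tends to zero by Donsker's theorem. Hence $p_B\to0$.

Let $B$ be a multiple of five, let $s\le1$, and put $b_j=jB/5+1$. Form $X$ from the differences $\tilde M_{b_j}-\tilde M_{b_4}$, $j=1,2,3$, adding noise to bring the variance up to $4\,\Id$. Let $m^\circ$ and $L^\circ$ be the corresponding differences of $\tilde m$ and $e$. Given $(\tau,m^\circ)$, the law of $(S,L^\circ,X)$ does not depend on $B$ or $\varepsilon$, and $\Var(L^\circ\mid S)$ is nonsingular. The proof of Theorem \ref{thm:all}(b) uses only these variables. So for any $H$, \eqref{eq:margin} provides an estimator $\delta_0$ with $|\delta_0-S|\le1$ and risk at most
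\[
1-c\,e^{(H+1)|\tau|-\tau^2/2}k_0 ,
\]
where $c$ depends only on $H$.

Regress $\tilde M_b$ on $(1,e_b)$ and let $\tilde\tau$ be the slope. Let $F$ be the event that $e$ is not constant, $|S|\le H$, $|\tilde\tau|\le H$, and all residuals are at most $\sqrt s$ in absolute value. Set $\delta=\tilde\tau$ on $F$ and $\delta=\delta_0$ otherwise.

Fix $\zeta>4\sqrt s$. Suppose that $F$ occurs, $|\tilde\tau-\tau|>\zeta$, and $\max_b|s\xi_b|\le\sqrt s$. Then $\tilde m$ is uniformly within $2\sqrt s$ of a constant plus $(\tilde\tau-\tau)e$. Consequently $e_b=e_{b'}$ if and only if $|\tilde m_b-\tilde m_{b'}|\le4\sqrt s$. For each $\tilde m$, at most two patterns satisfy this.

On $F$ we also have $1\le Ck_0(1+\tau^2+\sum_j\xi_{b_j}^2)$, and the likelihood ratio of $\D$ is at most $e^{H|\tau|-\tau^2/2}$. By the Cauchy--Schwarz inequality, the risk of $\delta$ exceeds that of $\delta_0$ by at most
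\[
E[(\tilde\tau-\tau)^2\one_F]\le C(1+\tau^4)e^{H|\tau|-\tau^2/2}k_0\Big\{\zeta^2+\big(2p_B+P(\max_b|\xi_b|>s^{-1/2})\big)^{1/2}\Big\},
\]
where $C$ depends only on $H$. Taking $\zeta$ small, then $B$ large, then $s$ small makes the risk of $\delta$ less than one everywhere.

Finally, let $m$ be constant and $|\tau|\le1/\rho$. Take $H>1/\rho+1$ large at the outset. When $e$ is not constant, $\tilde\tau-\tau$ and the residuals are $s$ times normal variables with variance at most one. The probability that $e$ is constant tends to zero with $B$, uniformly in $|\tau|\le1/\rho$. So $P(F^c)$ can be made arbitrarily small, and the risk is at most $s^2+E[(|S-\tau|+1)^2\one_{F^c}]<\rho$. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:strata}:}

\emph{Part (a).} Consider one of the three strata and drop its index. The variables $v$ and $L$ are functions of $N_0$. By Proposition \ref{prop:canon}(c), the $P_0$-density of $x$ given $N_0$ exceeds a positive multiple of the $N(0,\,v(u-v)/u)$ density for all $u>v$ close enough to $v$. A countable union argument gives constants $u,\eta,\kappa_0>0$ and a set $\mathcal A$ of values of $N_0$ with two properties. First, $\mathcal A$ carries nonatomic mass. Second, on $\mathcal A$ we have $v\le u-\eta$ and the multiple is at least $\kappa_0$.

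Let $\mathcal E$ be a randomized event whose conditional probability is $\one_{\mathcal A}(N_0)$ times $\kappa_0$ times the ratio of this normal density to the conditional density of $x$. Multiplying by the likelihood ratio $\exp(\tau x/v-\tau^2/(2v))$ and completing the square, we find that under $\tau$:
\begin{itemize}
\item $P_\tau(\mathcal E)=\kappa_0P_0(N_0\in\mathcal A)\,e^{-\tau^2/(2u)}$;
\item given $\mathcal E$, the law of $N_0$ is its $P_0$-law conditional on $\mathcal A$, which is free of the parameters;
\item given $\mathcal E$ and $N_0$, we have $x\sim N\big(\tau(u-v)/u,\ v(u-v)/u\big)$.
\end{itemize}
Thus $N_0$ is ancillary on $\mathcal E$.

Let $Y$ be $M-Lxu/(u-v)$ plus normal noise that brings its variance, given $\mathcal E$ and $N_0$, up to a constant $\sigma^2$. Given $\mathcal E$ and $N_0$, the pair $(x,Y)$ is normal, with $Y\sim N(m,\sigma^2)$ and $\operatorname{Cov}(x,Y)=-Lv$. In particular $Y$ is independent of $N_0$ given $\mathcal E$. For bounded $F$ with bounded derivative, Gaussian integration by parts gives
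\[
E[(x-\tau)F(Y)\mid\mathcal E,N_0]=-\frac{\tau v}u\,EF(Y)-Lv\,EF'(Y).
\]
By \eqref{eq:v}, the functions $1$, $v$, and $Lv$ span the same space as $1$, $1/N_0$, and $1/(B-N_0)$. These are linearly independent on any set with three or more points. So there is a bounded $w=w(N_0)$ whose moments given $\mathcal E$ satisfy $Ew=0$, $E[wv]=0$, and $E[wLv]=1$. Then
\[
E[(x-\tau)wF(Y)\mid\mathcal E]=-EF'(Y).
\]

Carry out this construction in each of the three strata, labeled $1,2,3$. Let $\mathcal E$ now be the intersection of the three events, let $Y=(Y_1,Y_2,Y_3)$, and put
\[
f(y)=\frac{ay}{1+|y|^2},\qquad g=\one_{\mathcal E}\sum_{s=1}^3\frac{w_sf_s(Y)}{\omega_s}.
\]
Given $\mathcal E$, each $w_s$ has mean zero and is independent of $Y$ and of the other strata. Hence $Eg=0$, all cross terms vanish, and the risk of $\hat\tau+g$ minus the risk of $\hat\tau$ is
\[
P(\mathcal E)\,E\Big[-2\operatorname{div}f(Y)+\sum_{s=1}^3\frac{E[w_s^2\mid\mathcal E]}{\omega_s^2}f_s(Y)^2\ \Big|\ \mathcal E\Big].
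\]
We have $\operatorname{div}f\ge a/(1+|y|^2)$ and $|f|^2\le a^2/(1+|y|^2)$. For small $a$, Jensen's inequality bounds the difference by $-c\beta$, where
\begin{equation}\label{eq:beta}
\beta=\frac{\exp\big(-\sum_{s=1}^3\tau_s^2/(2u_s)\big)}{1+m_1^2+m_2^2+m_3^2}>0 .
\end{equation}

\emph{Part (b).} Constants here do not depend on $n$. Let $\bar\tau=n^{-1}\sum_s\tau_s$, and form $\lfloor n/3\rfloor$ disjoint triples of strata. For triple $j$, let $g_j$ be the bounded statistic from part (a) with unit weights, and let $\beta_j$ be as in \eqref{eq:beta}. Put
\[
\delta_0=\hat\tau+n^{-2}\sum_jg_j,
\]
so that $|\delta_0-\hat\tau|\le C/n$. Since the $g_j$ have mean zero and the strata are independent, the risk of $\delta_0$ is below that of $\hat\tau$ by at least $cn^{-3}\sum_j\beta_j$.

Let $G_j$ be the event that $v_s\le u-\eta$, $|x_s|\le1$, and $|M_s|\le1$ in all three strata of triple $j$. For a single stratum, Proposition \ref{prop:canon} bounds the probability of these inequalities by
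\[
C\exp\Big(C|\tau_s|-\frac{\tau_s^2}{2(u-\eta)}\Big)\frac{(1+\tau_s^2)^2}{(1+m_s^2)^2}.
\]
Fix $\alpha\in(1,2)$ with $\alpha<u/(u-\eta)$. Then $P(G_j)\le C\beta_j^{\alpha}$ at every parameter value.

Let $\bar D$ be the average over strata of the first-batch differences in means. Then $\bar D-\bar\tau$ is normal with mean zero and a known variance proportional to $1/n$. Put $t_n=C_0\sqrt{\log n/n}$. Define $\delta=\bar D$ if some $G_j$ occurs and $|\hat\tau-\bar D|>t_n$, and $\delta=\delta_0$ otherwise.

If this switch is made and $|\bar D-\bar\tau|\le t_n/4$, then $|\delta_0-\bar\tau|\ge t_n/4$ for large $n$. In that case the switch does not increase the loss. Let $\Xi=(\bar D-\bar\tau)^2\one\{|\bar D-\bar\tau|>t_n/4\}$, and let $\alpha'$ be conjugate to $\alpha$. By H\"older's inequality, the risk of $\delta$ exceeds that of $\delta_0$ by at most
\[
\sum_jE[\Xi\one_{G_j}]\le C\|\Xi\|_{\alpha'}\sum_j\beta_j .
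\]
For $C_0$ large, $\|\Xi\|_{\alpha'}=O(n^{-4})$, and this norm does not depend on the parameters. So for large $n$, $\delta$ is strictly better than $\hat\tau$ everywhere.

On $\bigcup_jG_j$ we have $|\delta-\bar\tau|\le|\bar D-\bar\tau|+t_n+C/n$. If the parameters are bounded by $H$, each $P(G_j)$ is bounded below. By independence, the complement of $\bigcup_jG_j$ then has exponentially small probability. The fourth moment of $\delta_0-\bar\tau$ is bounded, so the risk of $\delta$ is $O(n^{-1}\log n)$.

\emph{Part (c).} Given the first $B-2$ batches, $N_0$ is a strictly monotone function of the pooled difference after batch $B-1$, which is conditionally normal and nondegenerate. So $N_0$ is nonatomic.

Differentiating the likelihood in Proposition \ref{prop:canon}(a) gives the familiar bias identity
\[
\frac d{d\tau}E_\tau v=E_\tau[v(S-\tau I)]=E_\tau x-\tau .
\]
The variable $v$ is a strictly convex function of $N_0\in(\frac12,B-\frac12)$. The errors of the interim pooled differences are bounded in probability uniformly in $\tau$, so $N_0$ tends to the two endpoints as $\tau\to\pm\infty$. Hence $E_\tau v$ tends to the supremum of $v$ in one of these directions, while it is strictly below the supremum for every finite $\tau$. It is therefore not constant, and the bias is nonzero at some $\tau^\dagger$. When every $\tau_s$ equals $\tau^\dagger$, the risk of $\hat\tau$ is at least the square of this bias. \hfill$\Box$

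\end{document}
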